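# Defining the Variety of Unscaled Common Lines in Cryo-EM Requires Exponential Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muller, Duncan, Verbeke and Kileel showed that the $2n\times n$ matrix of common lines between $n$ cryo-EM images has rank 3 and satisfies quadratic equations, once $\binom n2$ unknown scales are chosen correctly. We ask whether the scales can be removed. Let $\mathcal U_n$ be the Zariski closure of the common lines matrices with arbitrary scales. We prove that any set of polynomials cutting out $\mathcal U_n$ contains one of degree $2^{\Omega(n)}$ and one involving $\Omega(n)$ images. These bounds persist if we test only real matrices, with missing common lines allowed. They also persist if we test only complex matrices in which no pair of images is missing. Degree $2^{O(n\log n)}$ suffices. For correctly scaled matrices, by contrast, a known finiteness theorem gives a degree bound independent of $n$.

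**Impact Statement.** Polynomial constraints on common lines can test whether a set of images comes from one molecule. The recent low-rank constraint first requires a non-convex search for unknown scales, so it is natural to look for equations that apply directly to the measured lines. This paper shows that a full set of such equations must have exponential degree, once missing lines or complex limits of data are admitted. The result concerns exact equations and does not address noise.

## 1. Introduction

In single particle cryo-electron microscopy (cryo-EM), the Fourier transforms of two projection images of one molecule agree along a line. For an asymmetric molecule and generic views, these common lines determine the rotations of the images up to a global rotation and handedness [1, 2]. Since $n$ rotations give rise to $\binom n2$ pairs of lines, the lines must satisfy many constraints.

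Muller, Duncan, Verbeke and Kileel [3] found very simple constraints: a rank 3 condition and two families of quadrics. These hold for the *pure* common lines matrix, in which each pair of lines is represented at one particular scale. The images do not reveal the scales, and the algorithms of [3] are largely devoted to finding them. The natural improvement would be an equally simple set of constraints that holds at *every* choice of scales.

We prove that no such set describes the resulting variety. We construct matrices outside the variety which satisfy all scale-free constraints up to exponential degree, and all scale-free constraints on up to linearly many images. The first construction is real and has missing common lines (Theorem 3.2). The second, our main result, is complex and has no missing pair (Theorem 3.3). It therefore applies to the multiprojective variety of common lines, whose points record one projective point for each pair of images. The degree bounds are tight up to a factor $O(\log n)$ in the exponent (Proposition 3.5).

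The closest earlier work is by Dynerman [4], who described real common lines in general position by scale-free equations and inequalities of low degree. The same issue arises in computer vision. There the rank constraint on fundamental matrices [5] also requires scales. Bråtelund and Rydell [6] showed that scale-free conditions on quadruples decide compatibility for complete viewing graphs, and Duff, Korotynskiy, Leykin and Pajdla [7] found the ideal of the multiprojective variety for three views. These results might suggest that equations on a few images always suffice. To our knowledge, no lower bound growing with $n$ was previously known for common lines.

The real construction adapts the folding of a cycle used by Saxe [9] in distance geometry. The complex construction uses a degeneration of the kind that appears in the tropical Grassmannian [10], together with the standard link between toric ideals and integer dependencies [11]. Its new ingredient is a way to encode a system of arithmetic progressions in a limit of common lines.

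### Consequences

- The ideal of scale-free constraints needs a generator of exponential degree.
- Rank conditions with subexponential rank and entry degree cannot define the variety, whatever the size of the matrices.
- When lines may be missing, testing small subsets of images cannot certify consistency. Every proper subset can be exactly consistent while the whole set is not.

## 2. Background

We use the conventions of [3]. Image $i$ has a rotation $R^{(i)}\in \operatorname{SO}(3)$ with rows $\mathbf r_1^{(i)},\mathbf r_2^{(i)},\mathbf r_3^{(i)}$. Its *frame* is the $3\times2$ matrix $F_i=(\mathbf r_1^{(i)}\ \ \mathbf r_2^{(i)})$, and its *plane* is the column space of $F_i$.

**Definition 2.1** ([3]). A ***common lines matrix*** is a matrix $A\in\mathbb R^{2n\times n}$ with $2\times 1$ blocks

$$
\mathbf a_{ij}=\lambda_{ij}\begin{pmatrix}-\langle \mathbf r_2^{(i)},\mathbf r_3^{(j)}\rangle\\ \ \ \langle \mathbf r_1^{(i)},\mathbf r_3^{(j)}\rangle\end{pmatrix},\qquad \lambda_{ij}=\lambda_{ji}\neq0. \tag{2.1}
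$$

It is ***pure*** if all $\lambda_{ij}$ equal 1.

Equation (2.1) is equivalent to

$$
F_i\mathbf a_{ij}=\lambda_{ij}\,\mathbf r_3^{(i)}\times \mathbf r_3^{(j)}=-F_j\mathbf a_{ji}. \tag{2.2}
$$

Multiplying all rotations on the right by a common rotation leaves $A$ unchanged. The rotations therefore contribute at most $3n-3$ parameters. For $n\ge3$ they contribute exactly this many, by angular reconstitution [1, 2].

## 3. Scale-free constraints on common lines

### 3.1. The unscaled variety

**Definition 3.1.** The ***unscaled variety*** $\mathcal U_n\subseteq\mathbb C^{2n\times n}$ is the Zariski closure of the set of all common lines matrices. A ***scale-free constraint*** is a polynomial vanishing on $\mathcal U_n$. It ***involves*** image $i$ if it depends on some block $\mathbf a_{ij}$ or $\mathbf a_{ji}$. A pair $i\ne j$ is ***missing*** from a matrix if $\mathbf a_{ij}=\mathbf a_{ji}=0$. A matrix with zero diagonal blocks and no missing pair is ***complete***.

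The variety $\mathcal U_n$ is stable under rescaling any pair $(\mathbf a_{ij},\mathbf a_{ji})$, including by zero. So a missing pair represents a common line that was not recorded.

### 3.2. Lower bounds

**Theorem 3.2.** *Let $k\geq1$ and $n=2k+2$. There is a real matrix $\widehat A\notin\mathcal U_n$, in which $3k+2$ pairs consist of unit vectors and all other blocks are zero, with the following properties.*

1. *It satisfies every scale-free constraint of degree less than $2^{k-1}$.*
2. *The recorded lines among any $n-1$ images are the exact common lines of some rotations. Hence $\widehat A$ satisfies every scale-free constraint involving fewer than $n$ images.*

*Proof.* See Section 4. ∎

**Example 1.** The rotation recovery experiments in [3] use $n=30$ images. At this size there is an inconsistent set of 44 pairs of common lines that no scale-free constraint of degree below 8192 detects.

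One could hope that missing pairs are the only cause of this behavior. Our main result shows that they are not.

**Theorem 3.3.** *Let $k\ge1$ and $n\geq16k+25$. There is a complete matrix $\widehat A\in\mathbb C^{2n\times n}\setminus\mathcal U_n$ that satisfies every scale-free constraint of degree less than $3^k$, and every scale-free constraint involving at most $2k+1$ images.*

*Proof.* See Section 5. ∎

**Corollary 3.4.** *Let $k\ge1$ and $n\ge16k+25$. Consider a family of conditions $\operatorname{rank}H_\nu(A)\le r_\nu$, where $H_\nu$ is a matrix of polynomials of degree at most $e_\nu$. Suppose that every common lines matrix satisfies all the conditions, and that no complete complex matrix outside $\mathcal U_n$ does. Then $e_\nu(r_\nu+1)\geq 3^k$ for some $\nu$.*

*Proof.* The minors of $H_\nu$ of size $r_\nu+1$ are scale-free constraints of degree at most $e_\nu(r_\nu+1)$. For some $\nu$, one of them is nonzero at the matrix of Theorem 3.3. ∎

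### 3.3. Upper bounds

The next two statements put the lower bounds in context. Both follow from known general results.

**Proposition 3.5.** *For $n\ge3$, the variety $\mathcal U_n$ is cut out by polynomials of degree at most $(2n+11)^{3n}$.*

*Proof.* See Appendix A. ∎

**Proposition 3.6.** *There is a constant $c$ such that, for every $n$, the Zariski closure of the pure common lines matrices is cut out by polynomials of degree at most $c$, each involving at most $c$ images.*

*Proof.* See Appendix A. ∎

Thus the exponential growth is caused entirely by eliminating the scales.

## 4. Real data with missing lines

Three images determine their rotations only up to handedness. We join $k$ triples in a chain, so that their handedness can be chosen independently. One further image then closes the chain into a ring.

*Proof of Theorem 3.2.* Label the images $0,1,\dots,k$, then $1',\dots,k'$, and finally $*$. Let $G$ be the graph consisting of the triangles $\{l-1,l,l'\}$ for $1\le l\le k$ and the edges $\{*,0\}$ and $\{*,k\}$. It has $3k+2$ edges.

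A *data set* $\mathbf b$ assigns unit vectors $\mathbf b_{ij},\mathbf b_{ji}\in\mathbb R^2$ to each edge. Data sets form a torus of dimension $6k+4=3n-2$. Let $A(\mathbf b)$ be the matrix with these blocks and zeros elsewhere. Rotations *realize* an edge $\{i,j\}$ if the two planes are distinct and $F_i\mathbf b_{ij}=-F_j\mathbf b_{ji}$. If they realize all edges, then $A(\mathbf b)\in\mathcal U_n$ by (2.2).

**1. A base point.** Write $Q_l=R^{(l-1)}R^{(l)\top}$. Take $R^{(0)}=I$, and let $Q_l$ be the rotation by the angle $2^{-l}$ about the first coordinate axis. Choose $R^{(l')}$ so that the three planes of triangle $l$ have linearly independent normals. Give image $*$ the plane orthogonal to the first axis. These rotations realize a data set $\mathbf b^0$ with $\mathbf b^0_{0*}=\mathbf b^0_{k*}=(0,1)^\top$. From now on, $\mathbf b$ ranges over a sufficiently small neighborhood $\mathcal N$ of $\mathbf b^0$.

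**2. Realizations of the chain.** On a triangle, the data prescribe the Gram matrix of the three vectors $F_i\mathbf b_{ij}$ along its common lines. This matrix is positive definite at $\mathbf b^0$, and hence on $\mathcal N$. So three such vectors can be chosen continuously in $\mathbf b$, and they determine the three frames. We obtain realizations of the triangles whose relative rotations $Q_l(\mathbf b)$ are continuous and extend those of Step 1.

Let $J=\operatorname{diag}(1,1,-1)$. Conjugating the three rotations of a triangle by $J$ replaces each $F_i$ by $JF_i$, so it gives another realization. Put $Q_l^{+}=Q_l$ and $Q_l^{-}=JQ_lJ$. Consecutive triangles share only one image. Therefore each $\varepsilon\in\{+,-\}^k$ gives a realization of $G-*$, in which

$$
\kappa_\varepsilon(\mathbf b):=\langle F_0\mathbf b_{0*},F_k\mathbf b_{k*}\rangle=(\mathbf b_{0*}^\top\ \ 0)\;Q_1^{\varepsilon_1}\cdots Q_k^{\varepsilon_k}\begin{pmatrix}\mathbf b_{k*}\\0\end{pmatrix}.
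$$

At the base point, $\kappa_\varepsilon=\cos(\sum_l\varepsilon_l2^{-l})$. These numbers take $2^{k-1}$ distinct values in $(-1,1)$, so they take at least that many throughout $\mathcal N$.

The realization extends to image $*$ whenever

$$
\langle\mathbf b_{*0},\mathbf b_{*k}\rangle=\kappa_\varepsilon(\mathbf b). \tag{4.1}
$$

Indeed, (4.1) gives an isometry $F_*$ sending $\mathbf b_{*0},\mathbf b_{*k}$ to $-F_0\mathbf b_{0*},-F_k\mathbf b_{k*}$. Its plane is nearly orthogonal to the first axis. It thus differs from the planes of images $0$ and $k$, which nearly contain that axis.

**3. Constraints of low degree.** Let $f$ be a scale-free constraint of degree $d<2^{k-1}$. Fix $\mathbf b\in\mathcal N$ and let the single vector $\mathbf b_{*k}$ move around the unit circle. The numbers $\kappa_\varepsilon$ do not change, so (4.1) holds for some $\varepsilon$ at $2^k$ or more points of the circle. On the circle, $f$ is a trigonometric polynomial of degree at most $d$ with more than $2d$ zeros. It vanishes identically, and so $f(A(\mathbf b))=0$.

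**4. Proper subsets.** If we delete image $*$ or one of $0,\dots,k$, the remaining graph consists of triangles and single edges glued at cut vertices. Each piece can be realized, and the pieces can be rotated to agree on shared images.

Suppose instead that we delete $l'$. Take all signs $\varepsilon$ to be $+$. We may now multiply $Q_l$ on the left by a rotation through a small angle $\theta$ about $(\mathbf b_{l-1,l},0)$, since this keeps the edge $\{l-1,l\}$ realized. At the base point this changes $\kappa_\varepsilon$ to $\cos(1-2^{-k}\pm\theta)$, which is strictly monotone near $\theta=0$. By the intermediate value theorem, (4.1) holds for a small $\theta$, provided $\mathcal N$ is small enough.

**5. An inconsistent data set.** The projection of $\mathcal U_n$ to the blocks of $G$ has dimension at most $(3k+2)+(3n-3)$, counting scales and rotations. Suppose that $A(\mathbf b)\in\mathcal U_n$ for all $\mathbf b\in\mathcal N$. Rescaling the pairs would give a set of real points of dimension $(3k+2)+(3n-2)$ in this projection, which is impossible. So some $\mathbf b\in\mathcal N$ has $A(\mathbf b)\notin\mathcal U_n$, and we take $\widehat A=A(\mathbf b)$. ∎

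**Remark 4.1.** Appending an image with all its pairs missing gives the same degree bound for $n=2k+3$. The resulting matrix satisfies every scale-free constraint involving fewer than $n-1$ images.

## 5. Complete data

We now build limits of common lines matrices in which no pair is missing. Certain parameters of the rotations will affect the limit only through a prescribed list of monomials. We arrange that every relation among these monomials has exponential degree.

### 5.1. Coordinates

**Lemma 5.1.** *For $i<j$ there are linear coordinates on the pair $(\mathbf a_{ij},\mathbf a_{ji})\in\mathbb C^4$ in which $\mathcal U_n$ is the closure of the set of matrices with zero diagonal blocks and pairs*

$$
\lambda_{ij}\,(\alpha\beta,\ \gamma\delta,\ \alpha\gamma,\ \beta\delta),\qquad \begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix}=\operatorname{adj}(g_i)\,g_j, \tag{5.1}
$$

*where $\lambda_{ij}\in\mathbb C$ and $g_1,\dots,g_n\in \operatorname{GL}_2(\mathbb C)$.*

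*Proof.* See Appendix A. ∎

Up to scale, (5.1) is the Segre embedding of the point $(\rho_{ij},\sigma_{ij})=(\gamma/\beta,\ \delta/\alpha)$ of $\mathbb P^1\times\mathbb P^1$. Let

$$
\mathcal X_n\subseteq(\mathbb P^1\times\mathbb P^1)^{\binom n2}
$$

be the closure of the set of tuples $(\rho_{ij},\sigma_{ij})$ obtained in this way. It is irreducible, of dimension at most $3n-3$. Complete matrices form a locally trivial bundle over $(\mathbb P^3)^{\binom n2}$, whose fibers are the choices of scales. Hence *a complete matrix lies in $\mathcal U_n$ exactly when its pairs represent a point of $\mathcal X_n$.*

We will use matrices of the form $g_i=\begin{pmatrix}1/U_i&1\\ W_i&V_iW_i\end{pmatrix}$. For these,

$$
\rho_{ij}=\frac{W_j/U_i-W_i/U_j}{V_iW_i-V_jW_j},\qquad \sigma_{ij}=\frac{W_i-V_jW_j/U_i}{W_j-V_iW_i/U_j}. \tag{5.2}
$$

The formulas give $\rho_{ji}=\rho_{ij}$ and $\sigma_{ji}=1/\sigma_{ij}$, so we may take the indices in either order.

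### 5.2. Systems of progressions

Let $S$ be a finite set of positive integers. Write $\mathbf e_x$ for the standard basis vectors of $\mathbb Z^S$, and put $\mathbf e_{-x}=-\mathbf e_x$.

**Definition 5.2.** A ***progression*** is a triple $\pi=(p,c,q)$ of elements of $S\cup-S$ with $p<c<q$ and $p+q=2c$. Its center is $c$ and its vector is $\mathbf e_\pi=\mathbf e_p+\mathbf e_q-2\mathbf e_c$. A ***system*** on $S$ is a set $\Pi$ of $|S|+2$ progressions with distinct centers. A ***dependency*** is a nonzero $d\in\mathbb Z^\Pi$ with $\sum_\pi d_\pi\mathbf e_\pi=0$.

**Lemma 5.3.** *For each $k\ge1$ there is a system with $|S|=4k+5$ in which every dependency has at least $k+1$ nonzero entries, and has an entry of absolute value at least $3^k$.*

*Proof.* Let

$$
S=\{a3^j: a\in\{1,2,4,5\},\ 0\le j\le k\}\cup\{3^{k+1}\},
$$

and call $j$ the level of $a3^j$. Take the following progressions:

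- the $4k+1$ *triplings* $(-x,x,3x)$ with $x,3x\in S$, whose vectors are $\mathbf e_{3x}-3\mathbf e_x$;
- the three *top* progressions $3^k\cdot(b-1,b,b+1)$, for $b=2,3,4$;
- the three *bottom* progressions $(-b-1,-b,-b+1)$, for $b=2,3,4$.

There are $4k+7=|S|+2$ of them, and their centers are distinct.

Define a linear map $\phi$ by $\phi(\mathbf e_{a3^j})=3^j\mathbf f_a$, where $\mathbf f_1,\mathbf f_2,\mathbf f_4,\mathbf f_5$ is a basis of $\mathbb Z^4$. It kills the tripling vectors. It sends the top and bottom vectors with index $b$ to $3^k\mathbf t_b$ and $-\mathbf t_b$ respectively, where

$$
\mathbf t_2=4\mathbf f_1-2\mathbf f_2,\qquad \mathbf t_3=-6\mathbf f_1+\mathbf f_2+\mathbf f_4,\qquad \mathbf t_4=3\mathbf f_1-2\mathbf f_4+\mathbf f_5 .
$$

These three vectors are linearly independent. So in a dependency $d$, each bottom entry is $3^k$ times the corresponding top entry. The tripling vectors are also independent, so some top entry is nonzero. The corresponding bottom entry has absolute value at least $3^k$.

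Now let $1\le j\le k-1$, and suppose that $d$ vanishes on all triplings with center of level $j$. Modify $\phi$ to be zero on levels $0,\dots,j$. The modified map kills all other tripling vectors and the bottom vectors, and it agrees with $\phi$ on the top vectors. This forces all top entries of $d$ to vanish, a contradiction. Hence $d$ is nonzero on at least $k-1$ triplings, one top progression and one bottom progression. ∎

### 5.3. The degeneration

Fix a system $\Pi$ on $S$ and an integer $n\geq4|S|+5$. Put $s=\max S$ and $N=2s+1$. In (5.2), substitute

$$
U_i=\xi_i\,t^{u_i},\qquad V_i=\eta_i\,t^{v_i},\qquad W_i=\omega_i\,t^{w_i},
$$

with the images and exponents given in the following table.

| Group | Image | $u$ | $v$ | $w$ |
|---|---|---|---|---|
| low | $L_x$, for $x\in S$ | $-x$ | $x$ | $-N$ |
| middle | $C_\pi$, for $\pi=(p,c,q)\in\Pi$ | $c$ | $c$ | $0$ |
| middle | $E_\pi$, for $\pi=(p,c,q)\in\Pi$ | $q$ | $p$ | $0$ |
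| middle | all remaining images | $-s$ | $s$ | $0$ |
| high | $H_x$, for $x\in S$ | $-x$ | $x$ | $N$ |

There are $n-4|S|-4\geq1$ remaining images, and we call one of them $O$. We number the images so that $C_\pi$ precedes $E_\pi$.

Let $\Theta\subseteq(\mathbb C^*)^{3n}$ be the dense open set of parameters $\theta=(\xi,\eta,\omega)$ for which no numerator or denominator in (5.2), and no $\det g_i$, vanishes identically in $t$. Each of these expressions has two terms, so on $\Theta$ their terms of lowest order do not cancel. For $\theta\in\Theta$, letting $t\to0$ gives a point of $\mathcal X_n$.

Call a coordinate *visible* if its order in $t$ is zero. Every other coordinate tends to $0$ or $\infty$, independently of $\theta$. If $w_i<w_j$, then since $N>2s$,

$$
\rho_{ij}\sim-\frac1{V_iU_j},\qquad \sigma_{ij}\sim-\frac{U_j}{V_i}. \tag{5.3}
$$

If $w_i=w_j$, then with $x_+=\max(x,0)$,

$$
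\operatorname{ord}\rho_{ij}=-\max(u_i,u_j)-\min(v_i,v_j),\qquad \operatorname{ord}\sigma_{ij}=(u_j-v_i)_+-(u_i-v_j)_+ . \tag{5.4}
$$

In particular $\sigma_{C_\pi E_\pi}$ is visible, because $q-c=c-p$. Denote its limit by $y_\pi(\theta)\in\mathbb C^*$. Let $z(\theta)$ be the tuple of limits of all coordinates other than these $|\Pi|$. Then

$$
(z(\theta),y(\theta))\in\mathcal X_n\qquad\text{for all }\theta\in\Theta. \tag{5.5}
$$

We need two facts about $z$. The first is that a torus moves $y$ while fixing $z$. For $\chi\in(\mathbb C^*)^S$, put $\chi(-x)=\chi(x)^{-1}$. Define $\chi\cdot\theta$ by multiplying each $\xi_i$ by $\chi(u_i)$ and each $\eta_i$ by $\chi(v_i)$.

**Lemma 5.4.** *This action preserves $\Theta$, and*

$$
z(\chi\cdot\theta)=z(\theta),\qquad y_\pi(\chi\cdot\theta)=\chi^{\mathbf e_\pi}\,y_\pi(\theta),\qquad\text{where }\ \chi^{\mathbf e_\pi}=\frac{\chi(p)\chi(q)}{\chi(c)^2}.
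$$

*Proof.* The two terms of a numerator or denominator in (5.2) have equal order only within a group. This happens when $u_i=u_j$, $v_i=v_j$, $u_i=v_j$ or $u_j=v_i$, respectively. In each case the action multiplies both terms by the same factor. The same holds for $\det g_i=W_i(V_i/U_i-1)$ when $u_i=v_i$. So $\Theta$ is preserved, and the effect on a leading coefficient can be read from any term of lowest order.

It remains to examine the visible coordinates. Between groups, (5.3) shows that $\rho_{ij}$ is visible when $u_j=-v_i$, and $\sigma_{ij}$ when $u_j=v_i$. In both cases the limit is invariant.

Within a group, the leading coefficient of $\rho_{ij}$ is divided by $\chi(\max(u_i,u_j))\,\chi(\min(v_i,v_j))$. By (5.4), this product is 1 when $\rho_{ij}$ is visible.

Finally, let $\sigma_{ij}$ be visible within a group. If both positive parts in (5.4) vanish, then $W_i$ and $W_j$ are terms of lowest order in its numerator and denominator, so the limit is invariant. Otherwise $u_j-v_i=u_i-v_j>0$. In that case

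$$
u_i+v_i=u_j+v_j\qquad\text{and}\qquad \sigma_{ij}\to\frac{\xi_j\eta_j\omega_j}{\xi_i\eta_i\omega_i}.
$$

If the common sum is zero, this limit is invariant. If it is nonzero, then $\{i,j\}=\{C_\pi,E_\pi\}$ for some $\pi$, because the centers are distinct. For $i=C_\pi$ and $j=E_\pi$, the limit is multiplied by $\chi^{\mathbf e_\pi}$. ∎

The second fact is that, apart from this torus, $z$ loses at most five parameters.

**Lemma 5.5.** *The set $z(\Theta)$ has dimension at least $3n-|S|-5$.*

*Proof.* Let $K\subseteq\mathbb C(\xi,\eta,\omega)$ be the field generated over $\mathbb C$ by the visible entries of $z$ and the following $|S|+5$ parameters:

$$
\eta_{L_x}\ (x\in S),\qquad \omega_{L_s},\quad \omega_O,\quad \omega_{H_s},\qquad \xi_{L_s},\quad \eta_{H_s}.
$$

We show that $K$ contains all $3n$ parameters. The lemma then follows by comparing transcendence degrees.

First let $j$ be a middle or high image, and put $x=|u_j|$. By (5.3), one coordinate of the pair $(L_x,j)$ is visible, with limit $-\xi_j^{\pm1}/\eta_{L_x}$. So $\xi_j\in K$. Similarly, for a middle image $i$ and $x=|v_i|$, one coordinate of the pair $(i,H_x)$ has limit $-\xi_{H_x}^{\pm1}/\eta_i$. So $\eta_i\in K$.

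Next let $a$ be one of $L_s,O,H_s$, and let $j\neq a$ belong to the same group. Since $(u_a,v_a)=(-s,s)$, equation (5.2) gives

$$
\sigma_{aj}\to\frac{\omega_a-\epsilon\,\omega_j\eta_j/\xi_a}{\omega_j-\epsilon'\,\omega_a\eta_a/\xi_j}.
$$

Here $\epsilon$ is 1 if $v_j=-s$ and 0 otherwise, while $\epsilon'$ is 1 if $u_j=s$ and 0 otherwise. In the low and high groups, $\epsilon=\epsilon'=0$. In the middle group, every $\xi$ and $\eta$ already lies in $K$. In all cases, then, the limit is a Möbius function of $\omega_j$ with coefficients in $K$. Its determinant is

$$
\omega_a\left(\epsilon\epsilon'\frac{\eta_a\eta_j}{\xi_a\xi_j}-1\right),
$$

a nonzero element of $K$. Hence $\omega_j\in K$ for every $j$.

Finally, let $(a,j)$ be $(L_s,L_x)$ or $(H_s,H_x)$ with $x<s$. Then (5.2) gives $\rho_{aj}\to\omega_a/(\xi_j\eta_j\omega_j)$, so $\xi_j\eta_j\in K$. This supplies the remaining parameters $\xi_{L_x}$ and $\eta_{H_x}$. ∎

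### 5.4. Proof of the lower bound

*Proof of Theorem 3.3.* Apply the construction to the system of Lemma 5.3, for which $4|S|+5=16k+25$. Let the coordinates $y_\pi$ vary freely, and consider the set

$$
Z=z(\Theta)\times\mathbb C^{\Pi}\ \subseteq\ (\mathbb P^1\times\mathbb P^1)^{\binom n2}.
$$

**1. The set $Z$ is not contained in $\mathcal X_n$.** By Lemma 5.5,

$$
\dim Z\ \ge\ (3n-|S|-5)+(|S|+2)=3n-3.
$$

By (5.3), the coordinate $\sigma_{L_sH_s}$ equals $\infty$ on all of $Z$. This condition defines a proper closed subset of the irreducible variety $\mathcal X_n$, and that subset has dimension at most $3n-4$. So there are $\theta\in\Theta$ and $\widehat y\in\mathbb C^\Pi$ with $(z(\theta),\widehat y)\notin\mathcal X_n$.

Fix this $\theta$. For $y\in\mathbb C^\Pi$, choose a complete matrix $A(y)$ representing $(z(\theta),y)$ as follows. For the pair $(C_\pi,E_\pi)$, use the vector $(\beta,\ \gamma y_\pi,\ \gamma,\ \beta y_\pi)$, where $(\gamma:\beta)$ is a fixed representative of the limit of $\rho_{C_\pi E_\pi}$. For every other pair, use a fixed representative. The entries of $A(y)$ are affine-linear in $y$, and $\widehat A:=A(\widehat y)$ does not lie in $\mathcal U_n$.

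**2. The constraints vanish at $\widehat A$.** Let $f$ be a scale-free constraint, and write $f(A(y))=\sum_m c_my^m$. By (5.5) and Lemma 5.4,

$$
\sum_m c_m\,y(\theta)^m\,\chi^{\sum_\pi m_\pi\mathbf e_\pi}=0\qquad\text{for all }\chi\in(\mathbb C^*)^S .
$$

Suppose that $f(\widehat A)\ne0$, so that some $c_m$ is nonzero. Distinct characters of a torus are linearly independent. Hence there are $m\neq m'$, with $c_m$ and $c_{m'}$ nonzero, that give the same character. Then $m-m'$ is a dependency.

By Lemma 5.3, some entry of $m$ or $m'$ is at least $3^k$, so $\deg f\geq3^k$. By the same lemma, $f(A(y))$ depends on at least $k+1$ of the variables $y_\pi$. The pairs $\{C_\pi,E_\pi\}$ are disjoint, so $f$ involves at least $2k+2$ images. ∎

## 6. Conclusion

Pure common lines matrices can be defined by equations of bounded degree. Once the scales are eliminated, the required degree lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. This holds both on real matrices with missing pairs allowed and on complete complex matrices. In this sense the unknown scales in [3] cannot be removed from a low-degree description.

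Two questions remain. First, we do not know whether the logarithm in the upper bound is necessary. Second, neither of our examples is both real and complete, and we prove no lower bound for that case. For such data in general position, Dynerman's description [4] already has low degree. It would be useful to know whether bounded degree also suffices at all degenerate real complete points.

## Appendix A. Additional proofs

*Proof of Lemma 5.1.* The group $\operatorname{SO}(3)$ is Zariski dense in $\operatorname{SO}(3,\mathbb C)$. So allowing complex rotations and arbitrary complex scales in (2.1) does not change the closure. With $Q=R^{(i)}R^{(j)\top}$, we have

$$
\mathbf a_{ij}=\lambda_{ij}(-Q_{23},Q_{13})^\top,\qquad \mathbf a_{ji}=\lambda_{ij}(-Q_{32},Q_{31})^\top .
$$

Write $\mathrm i=\sqrt{-1}$, and identify $x\in\mathbb C^3$ with the traceless matrix $\begin{pmatrix}x_3&x_1-\mathrm ix_2\\x_1+\mathrm ix_2&-x_3\end{pmatrix}$. Conjugation gives the standard surjection $\operatorname{Ad}:\operatorname{GL}_2(\mathbb C)\to\operatorname{SO}(3,\mathbb C)$, which is trivial on scalars. Write $R^{(i)}=\operatorname{Ad}(g_i^{-1})$. Then $Q=\operatorname{Ad}(h)$, where $h=\operatorname{adj}(g_i)g_j$ has entries $\alpha,\beta,\gamma,\delta$.

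The third column of $Q$ corresponds to $h\operatorname{diag}(1,-1)h^{-1}$, and its third row to $h^{-1}\operatorname{diag}(1,-1)h$. The off-diagonal entries of these two matrices give

$$
(Q_{13}-\mathrm iQ_{23},\ Q_{13}+\mathrm iQ_{23},\ Q_{31}+\mathrm iQ_{32},\ Q_{31}-\mathrm iQ_{32})=\frac{2}{\det h}\,(-\alpha\beta,\ \gamma\delta,\ -\alpha\gamma,\ \beta\delta).
$$

Absorbing the signs into the coordinates, and $2/\det h$ into $\lambda_{ij}$, gives (5.1). ∎

*Proof of Proposition 3.5.* Put $m=\binom n2$ and $D=3n-3$. Then $\mathcal U_n$ is an irreducible cone of dimension $m+D$. In (5.1) we may take $g_1=I$, and take the upper left entry of every other $g_i$ to be 1, without changing the closure. The entries of the matrix are then linear forms in the $m$ scales, with coefficients of degree at most 4 in $D$ further variables. So the Hilbert function of $\mathcal U_n$ in degree $d$ is at most

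$$
\binom{d+m-1}{m-1}\binom{4d+D}{D}.
$$

Comparing leading coefficients as $d\to\infty$, and using $m/D=n/6$, we obtain

$$
\deg\mathcal U_n\le4^D\binom{m+D-1}{D}\le\big(4e(1+n/6)\big)^D\le(2n+11)^{3n}.
$$

An irreducible complex affine variety of degree $\Delta$ is the common zero set of polynomials of degree at most $\Delta$ [12]. ∎

*Proof of Proposition 3.6.* An FI-algebra is a functor from finite sets and injections to algebras. We use the following result of Draisma, Eggermont, Farooq and Meier [8, Theorem 1.1.1]. Let $\varphi:\mathcal B\to\mathcal A$ be a morphism of finitely generated FI-algebras over a Noetherian ring, where $\mathcal A$ is generated by its values on sets of size at most one. Then some finitely generated FI-ideal of $\mathcal B$ has the same radical as $\ker\varphi$.

For a finite set $T$, let $\mathcal B(T)$ be the complex polynomial ring in the entries of the blocks $\mathbf a_{ij}$ with $i,j\in T$. Let $\mathcal A(T)$ be the coordinate ring of $\operatorname{SO}(3,\mathbb C)^T$. Define $\varphi$ by (2.1) with all $\lambda_{ij}=1$. The hypotheses hold, so one finite list of polynomials cuts out the closure of the pure matrices for every $n$, after relabeling images in all possible ways. Relabeling changes neither the degree nor the number of images involved. ∎
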